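# Perfectly Model-Private Distributed LQG Control with Mean-Square Global Constraints Is a Semidefinite Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsystems that share a global constraint and face persistent disturbances may have to communicate forever, so a privacy budget charged at every sampling instant is eventually exhausted. This paper studies what is achievable when a single differential privacy budget $\epsilon$ must protect the subsystem models over the entire closed loop. The subsystems are linear and controllable, measure their own states, and take their models from finite public lists. Their disturbances are independent, zero-mean, and unseen by the eavesdropper.

For Gaussian disturbances and long-run quadratic costs and constraints, we prove that a semidefinite program describes exactly the performance attainable with $\epsilon=0$. A linear protocol attains this performance. The converse covers all nonlinear, time-varying and interactive protocols with finite average power and boundedly many rounds per sample. With at most two candidate models per subsystem, we obtain an exact program for every $\epsilon$. For longer lists, we reduce the case $\epsilon>0$ to a static disclosure problem.

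We also prove two results on hard constraints, enforced after a start-up period no longer than the largest subsystem order. For arbitrary finite-variance disturbance laws, constraints that can be maintained with some finite $\epsilon$ can be maintained with $\epsilon=0$. For single-input subsystems with nondegenerate Gaussian disturbances whose inputs must sum to zero, a necessary and sufficient condition shows that privacy can destroy feasibility only through eigenvalues on the unit circle.

## I. Introduction

Many networked systems consist of dynamically independent subsystems that share a resource. Distributed model predictive control (DMPC) handles the resulting global constraints by running a distributed optimization algorithm at each sampling instant [1]. The exchanged messages depend on the dynamics, objectives and constraint matrices of the participants, and an eavesdropper may use them to recover these data.

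Differential privacy (DP) is a standard defense in distributed optimization [2], [3]. Zhang, Wang, Song and Li [4] brought it to DMPC with global constraints, taking a subsystem's constraint function as the secret. Their privacy bound concerns the iterations of one sampling instant in a disturbance-free system, and they list uncertain systems as future work. In closed loop, composition gives only a bound that grows with the operating time. Moreover, communication cannot in general be phased out when new disturbances keep arriving. This raises a basic question: *how well can subsystems coordinate forever if the total leakage about their models must stay finite?*

Several works evaluate or tune noise-based privacy mechanisms in feedback systems [5]–[8]. The privacy of model parameters has been studied through identification error [9], Fisher information [10] and belief-state optimization [11]. The closest construction is that of Nekouei et al. [12]. They randomize a parameter once and then causally transform a measurement stream so that it appears to come from the randomized parameter. The works [9]–[12] concern a single plant or data source. In our problem, several controllers with different information react to one another. Even in the linear quadratic Gaussian (LQG) case, such problems can be nonconvex and have nonlinear optimal solutions [13].

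This paper answers the question for controllable linear subsystems with local state measurements, independent disturbances and finite model lists. We allow every protocol with finite average power and boundedly many rounds per sample. For Gaussian disturbances and quadratic specifications, Theorems 1 and 2 show that the optimal design with $\epsilon=0$ is a semidefinite program (SDP). The order of its largest matrix variable grows with the sum of the list sizes, not their product. The theorems also give an exact SDP for every $\epsilon$ when no list has more than two models, and a reduction to a static problem otherwise. Theorem 3 shows, without Gaussianity, that a positive budget never helps to maintain hard constraints after a finite start-up. Theorem 4 decides when single-input subsystems with nondegenerate Gaussian disturbances can privately keep their inputs in exact balance after start-up.

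These results differ from earlier work in three respects. First, in contrast to [4], the budget covers all sampling instants, and adjacent models need not resemble each other. Second, no architecture is prescribed. Disclosing once and then sending model-independent messages, as in [12], is proved to lose nothing in closed loop, and the optimal messages are identified. Third, the SDP solutions for minimum-information control [14] and Gaussian signaling [15] do not involve several parties that each hide a model. To our knowledge, no exact characterization of the present problem was known.

Several ideas are borrowed. Belief splitting, and revealing once before playing in a non-revealing way, come from repeated games [16], [17]. Static signals that are independent of a protected attribute are studied in [18]. The product form of transcript likelihoods and the optimality of randomized response for private bits appear in [19]. Occupation measures are a standard tool in average-cost control [20].

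Section II states the problem. Section III develops the algorithm and proves its optimality, and Section IV treats hard constraints. Section V solves two examples, and Section VI concludes.

**Notations:** $Q\ge0$ ($Q>0$) means that $Q$ is positive semidefinite (definite). $\mathcal N(0,Q)$ is the centered, possibly singular, Gaussian law. The symbol $\otimes$ denotes a product of measures, and $\operatorname{adj}$ denotes the adjugate. Spaces of probability measures carry the weak topology. We abbreviate lower semicontinuous as lsc.

## II. Problem Formulation and Preliminaries

### A. Problem Description

There are $M\ge2$ subsystems. Subsystem $i$ has a private model $\theta_i$ in a finite public list $\Theta_i$. The lists are treated as disjoint. We write $\mathcal A=\bigcup_i\Theta_i$ and $\theta=(\theta_1,\dots,\theta_M)\in\Theta=\prod_i\Theta_i$. If $\theta_i=a$, then

$$x_i(t+1)=A_ax_i(t)+B_au_i(t)+w_i(t),\tag{1}$$

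with $x_i\in\mathbb R^{n_i}$ and $u_i\in\mathbb R^{m_i}$. A model also specifies the initial state, the disturbance law $\mu_a$, and any weights and constraint data. Let $z_i$ stack $x_i$ and $u_i$, and let $z$ stack all $z_i$. Put $F_a=[A_a\ \ B_a]$, $C_a=[I\ \ 0]$ and $n=\max_in_i$.

**Assumption 1.** Every $(A_a,B_a)$ is controllable, and subsystem $i$ measures $x_i(t)$. Given $\theta$, the vectors $w_i(t)$ are independent over $i$ and $t$. They have law $\mu_{\theta_i}$, zero mean and finite covariance $W_{\theta_i}$.

**Assumption 2.** Every $\mu_a$ is Gaussian.

Assumption 1 is in force throughout, whereas Assumption 2 is used only where stated. For an lsc function $c\ge0$, define

$$J_\theta(c)=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E_\theta\,c(z(t)).\tag{2}$$

We write $J_\theta(H)$ when $c(z)=z^\top Hz$ with $H\ge0$. This covers linear quadratic costs and mean-square limits on a coupled output $\sum_i\Psi_{\theta_i}z_i$. A *hard constraint* requires $z(t)\in\mathcal Z_\theta$ for a closed set $\mathcal Z_\theta$. An example is the constraint class of [4]:

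$$x_i(t)\in\mathcal X_{\theta_i},\qquad u_i(t)\in\mathcal U_{\theta_i},\qquad \sum_{i=1}^M\Psi_{\theta_i}z_i(t)\le\mathbf 1.\tag{3}$$

All our constructions use the following device. A subsystem with model $a$ learns $w_i(t)$ from (1) at time $t+1$. Suppose that it generates a reference $\hat z_i=(\hat x_i,\hat u_i)$ and applies an input such that

$$\hat x_i(t+1)=F_a\hat z_i(t)+w_i(t),\qquad u_i(t)=\hat u_i(t)+K_a\big(x_i(t)-\hat x_i(t)\big),\tag{4}$$

where $A_a+B_aK_a$ is nilpotent. Then $z_i(t)=\hat z_i(t)$ for all $t\ge n$, whatever $\hat x_i(0)$ is. We call the instants $t<n$ the *start-up*.

### B. Distributed Protocols

A *protocol* has an arbitrary fixed number $\bar k$ of rounds at each sampling instant. In round $k$, a designated subsystem $i_k$ broadcasts a message, possibly empty, with values in a standard Borel space. The inputs are applied after round $\bar k$.

Each message and input of subsystem $i$ may be any time-dependent measurable function of $\theta_i$, its states so far, a private random seed, and all earlier messages. The seeds are independent of each other and of the disturbances, so there is no shared secret key. A protocol is *admissible* if it has finite average power, that is, $J_\theta(I)<\infty$ for all $\theta$.

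Simultaneous transmissions can be serialized. Broadcasts can be implemented on any strongly connected directed network by relaying them within the sampling period.

### C. On Differential Privacy

The eavesdropper observes the sequence $\mathcal O$ of all messages of all sampling instants.

**Definition 1.** Let $0\le\epsilon<\infty$. A protocol is $\epsilon$-DP if

$$\mathbb P_\theta[\mathcal O\in\mathcal B]\le e^\epsilon\,\mathbb P_{\theta'}[\mathcal O\in\mathcal B]\tag{5}$$

for every measurable set $\mathcal B$ and all $\theta,\theta'$ that differ in one component. The case $\epsilon=0$ is called *perfect privacy*.

**Remark 1.** The probability in (5) is over both seeds and disturbances, as in distributional versions of DP [21]. The protected object is the model and not the disturbance realization. The eavesdropper knows the protocol and has unlimited computing power, but does not measure the plants.

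## III. Optimal Privacy-Preserving Algorithm

### A. Algorithm Description

The algorithm maintains a public copy of every candidate model. Each subsystem drives the copy of its true model with real data and fabricates correlated data for its other copies. It may also withhold part of its state and regulate that part locally.

Let $F=\operatorname{diag}(F_a)_{a\in\mathcal A}$ and $C=\operatorname{diag}(C_a)_{a\in\mathcal A}$. The design variable is a tuple of symmetric matrices $\kappa=(Y,\{\Gamma_a\}_{a\in\mathcal A})$. For $a\in\Theta_i$, the matrix $\Gamma_a$ has order $n_i+m_i$, and $Y$ has conforming blocks $Y_{ab}$. Let $\mathcal K$ be the closed convex set defined by

$$Y\ge0,\qquad \Gamma_a\ge Y_{aa}\quad(a\in\mathcal A),\tag{6a}$$

$$C_a\Gamma_aC_a^\top=F_a\Gamma_aF_a^\top+W_a\quad(a\in\mathcal A),\tag{6b}$$

$$S:=CYC^\top-FYF^\top\ge0,\qquad S_{ab}=0\ \text{ if $a,b$ lie in different lists}.\tag{6c}$$

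Thus $S=\operatorname{diag}(S_1,\dots,S_M)$, with one block for each list. For $\theta\in\Theta$, let $\Sigma_\theta(\kappa)$ be the matrix with diagonal blocks $\Gamma_{\theta_i}$ and off-diagonal blocks $Y_{\theta_i\theta_j}$. It is linear in $\kappa$.

Put $Z_a=\Gamma_a-Y_{aa}\ge0$. Subtracting the $(a,a)$ block of (6c) from (6b) gives

$$P_a:=F_aZ_aF_a^\top+W_a=S_{aa}+C_aZ_aC_a^\top.\tag{7}$$

In Algorithm 1, the message $s_i$ has one component $s_b$ for each $b\in\Theta_i$, and $s$ stacks all $s_i$. The public vector $v$ has one component $v_b$ for each $b\in\mathcal A$.

> **Algorithm 1: Perfectly private distributed control**
>
> *Parameter:* $\kappa\in\mathcal K$. For subsystem $i$, write $a=\theta_i$.
>
> *Initialization:* Subsystem 1 draws and broadcasts $v(-1)\sim\mathcal N(0,Y)$. Each subsystem privately draws $e_i(0)\sim\mathcal N(0,P_a)$.
>
> For $t=0,1,\dots$:
>
> 1. Each subsystem draws $(s_i(t),\tilde z_i(t))$ from $\mathcal N(0,S_i)\otimes\mathcal N(0,Z_a)$ conditioned on $s_a(t)+C_a\tilde z_i(t)=e_i(t)$. It broadcasts $s_i(t)$.
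> 2. Subsystem 1 draws $v(t)$ from $\mathcal N(0,Y)$ conditioned on $Cv(t)=Fv(t-1)+s(t)$, and broadcasts it.
> 3. Each subsystem sets $\hat z_i(t)=v_a(t)+\tilde z_i(t)$ and applies the input in (4).
> 4. After measuring $x_i(t+1)$, it sets $e_i(t+1)=F_a\tilde z_i(t)+w_i(t)$.

Each conditional draw is a linear function of the conditioning value plus fresh Gaussian noise. The algorithm is therefore linear and time-invariant.

### B. Privacy and Performance Analysis

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\kappa\in\mathcal K$. Then Algorithm 1 is admissible and has the following properties.

1. It is perfectly private. For every $\theta$, the sequences $s_i$ are independent white noises with $s_i(t)\sim\mathcal N(0,S_i)$.
2. The process $(\hat z,w)$ is stationary, and $z(t)\sim\mathcal N(0,\Sigma_\theta(\kappa))$ for all $t\ge n$.

*Proof.* Fix $\theta$. We show by induction that, before Step 1 at time $t$, the vectors $e_i(t)\sim\mathcal N(0,P_{\theta_i})$ are independent of each other and of all earlier messages, and $v(t-1)\sim\mathcal N(0,Y)$. This holds at $t=0$.

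By (7), $e_i(t)$ has the law of $s_a+C_a\tilde z_i$ under $\mathcal N(0,S_i)\otimes\mathcal N(0,Z_a)$. Hence the pair drawn in Step 1 has exactly this product law. These pairs are independent of each other and of the earlier messages.

By (6c), $Fv(t-1)+s(t)\sim\mathcal N(0,CYC^\top)$, so $v(t)\sim\mathcal N(0,Y)$. The vectors $\tilde z_i(t)$ remain independent of all messages through instant $t$. Step 4 and (7) complete the induction.

The conditional law of each message given its predecessors is thus the same for all $\theta$, which proves Statement 1.

The recursion for $(v(t-1),e(t))$ is time-invariant and starts in an invariant law, which gives stationarity. The covariance of $\hat z(t)$ has diagonal blocks $Y_{\theta_i\theta_i}+Z_{\theta_i}=\Gamma_{\theta_i}$ and off-diagonal blocks $Y_{\theta_i\theta_j}$. Finally,

$$\hat x_i(t+1)=F_av_a(t)+s_a(t+1)+C_a\tilde z_i(t+1)=F_av_a(t)+e_i(t+1)=F_a\hat z_i(t)+w_i(t).$$

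Thus (4) holds, and $z(t)=\hat z(t)$ for $t\ge n$. ∎

### C. Optimality Analysis

We now fix an arbitrary admissible $\epsilon$-DP protocol. For the analysis, let $\theta$ be uniform on $\Theta$, and write $\mathbb P$ and $\mathbb E$ for the resulting law and expectation. The first lemma is the familiar product property of public protocols.

**Lemma 1.** At instant $t$, let $\xi_i$ consist of $\theta_i$, the seed of subsystem $i$, and $w_i(0),\dots,w_i(t-1)$. Given the messages up to any round of that instant, $\xi_1,\dots,\xi_M$ are independent. A message from subsystem $i$ does not change the conditional law of $\xi_j$ for $j\ne i$.

*Proof.* Independence holds before the first message. Given the earlier messages, a message from subsystem $i$ is a function of $\xi_i$ alone. Conditioning a product measure on a function of one factor changes only that factor. Passing to the next instant appends to each $\xi_i$ a separate draw from $\mu_{\theta_i}$, which also preserves the product form. ∎

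Let $\beta_i^k(t)$ be the conditional law of $(\theta_i,x_i(t))$ given all messages through round $k$ of instant $t$, for $0\le k\le\bar k$. Let $\rho_i(t)$ be the conditional law of $(\theta_i,z_i(t))$ after round $\bar k$. Dropping the index $i$ denotes the tuple over all subsystems, which we call a *belief*. The *model marginal* $\pi=(\pi_i)$ of a belief is its tuple of marginals on the lists $\Theta_i$.

We have $\beta^0(t+1)=\mathcal T\rho(t)$, where $\mathcal T$ maps the law of $(a,z_i)$ to that of $(a,F_az_i+w)$ with a fresh $w\sim\mu_a$. The map $\mathcal T$ is weakly continuous.

By Lemma 1 and Bayes' rule, the density of $\mathbb P_\theta$ with respect to $\mathbb P$ on the messages seen so far is

$$L_\theta(\pi)=\prod_{i=1}^M|\Theta_i|\,\pi_i(\theta_i).$$

Consequently, (5) gives, almost surely,

$$\pi_i(a)\le e^\epsilon\pi_i(b)\quad(a,b\in\Theta_i),\qquad e^{-M\epsilon}\le L_\theta(\pi)\le e^{M\epsilon}.\tag{8}$$

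The successive model marginals form a bounded martingale, so they converge almost surely to a limit $\pi^\infty$. This limit satisfies (8), and $L_\theta(\pi^\infty)$ is the density on the whole of $\mathcal O$.

The next lemma extracts a steady state in which messages still convey information about states but convey none about models.

**Lemma 2.** There is a random tuple of beliefs $(\beta^0,\dots,\beta^{\bar k},\rho)$ with the following properties.

- **(P1)** All its members have the same model marginal $\pi$, which is distributed as $\pi^\infty$.
- **(P2)** For $1\le k\le\bar k$, we have $\beta_j^k=\beta_j^{k-1}$ if $j\ne i_k$, and $\mathbb E[\beta_{i_k}^k\mid\beta^{k-1}]=\beta_{i_k}^{k-1}$.
- **(P3)** The $(a,x_i)$-marginal of $\rho_i$ is $\beta_i^{\bar k}$, and $\mathcal T\rho$ has the same law as $\beta^0$.
- **(P4)** Put $\nu_\theta(\pi)=\mathbb E[\bigotimes_i\rho_i(\cdot\mid\theta_i)\mid\pi]$. For every $\theta$ and every lsc $c\ge0$,

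$$\mathbb E\Big[L_\theta(\pi)\int c\,d\nu_\theta(\pi)\Big]\le J_\theta(c).\tag{9}$$

*Proof.* Consider the law of $(\beta^0(t),\dots,\beta^{\bar k}(t),\rho(t))$ when $t$ is drawn independently and uniformly from $\{0,\dots,T-1\}$. By admissibility, the expected second moments of these random measures are bounded uniformly in $T$. The probability measures with second moment at most a given constant form a weakly compact set. Markov's inequality therefore shows that the laws are tight. Take a weak limit along a subsequence $T\to\infty$.

The model marginal is a continuous function of a belief, and all model marginals converge to $\pi^\infty$. This gives (P1).

The equalities $\beta_j^k=\beta_j^{k-1}$ hold at every $t$ by Lemma 1, and the marginal identity in (P3) holds by definition. They define closed sets and hence hold in the limit. For bounded continuous $f$ and $g$, the tower property gives

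$$\mathbb E\Big[f(\beta^{k-1}(t))\int g\,d\big(\beta_{i_k}^k(t)-\beta_{i_k}^{k-1}(t)\big)\Big]=0.$$

The integrand is bounded and continuous in the tuple. The identity therefore passes to the limit, which proves (P2).

The time-averaged laws of $\beta^0(t)$ and $\mathcal T\rho(t)=\beta^0(t+1)$ differ by at most $1/T$ in total variation. Continuity of $\mathcal T$ completes (P3).

For bounded continuous $c\ge0$, Lemma 1 gives

$$\mathbb E_\theta\,c(z(t))=|\Theta|\;\mathbb E\int \mathbf 1\{(a_1,\dots,a_M)=\theta\}\,c(z)\;d\bigotimes_i\rho_i(t).$$

The integral is bounded and continuous in $\rho(t)$. Along the subsequence, the time average thus converges to the left side of (9). Every lsc $c\ge0$ is an increasing limit of such functions, so monotone convergence proves (P4). ∎

A *two-stage protocol* first runs a finite $\epsilon$-DP exchange at instant 0, using only the models and private randomness. The exchange determines a public outcome $r$ in a finite set, with law $p(r\mid\theta)$. The protocol then runs Algorithm 1 with a parameter $\kappa_r\in\mathcal K$. By Theorem 1, it is $\epsilon$-DP, and its cost is

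$$\sum_r p(r\mid\theta)\operatorname{tr}\big(H\Sigma_\theta(\kappa_r)\big).\tag{10}$$

When $|\Theta_i|\le2$ for all $i$, one such exchange is *randomized response*. Each subsystem with two candidates independently reports its true model with probability $e^\epsilon/(1+e^\epsilon)$, and the other model otherwise.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $J_\theta$ be the costs of any admissible $\epsilon$-DP protocol. In each statement below, one choice works simultaneously for all $\theta\in\Theta$ and all $H\ge0$.

1. If $\epsilon=0$, there is $\kappa\in\mathcal K$ with $\operatorname{tr}(H\Sigma_\theta(\kappa))\le J_\theta(H)$.
2. If $\epsilon>0$ and $|\Theta_i|\le2$ for all $i$, some two-stage protocol with randomized response has cost (10) at most $J_\theta(H)$.
3. For arbitrary $\epsilon$ and finite lists, there is a sequence of two-stage protocols whose costs converge to limits at most $J_\theta(H)$.

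*Proof.* We first construct a point of $\mathcal K$ for almost every $\pi$ in Lemma 2. For $a\in\Theta_i$, put

$$v_a=\int z_i\,\rho_i(dz_i\mid a),\qquad \Gamma_a=\mathbb E\Big[\int z_iz_i^\top\rho_i(dz_i\mid a)\,\Big|\,\pi\Big],\qquad Y=\mathbb E[vv^\top\mid\pi].$$

By (8) and (9) with $c(z)=\|z\|^2$, each $\Gamma_a$ is integrable. Jensen's inequality gives (6a), and hence $Y$ is integrable too.

Since $\pi$ is common to all the beliefs, we may divide (P2) by $\pi_i(a)>0$ to obtain

$$\mathbb E[\beta_i^k(\cdot\mid a)\mid\beta^{k-1}]=\beta_i^{k-1}(\cdot\mid a).\tag{11}$$

Also, $\pi$ is the model marginal of both $\mathcal T\rho$ and $\beta^0$. By (P3), these two beliefs therefore have the same conditional law given $\pi$.

By (11), the matrix $\mathbb E[\int xx^\top\beta_i^k(dx\mid a)\mid\pi]$ does not depend on $k$. At $k=\bar k$ it equals $C_a\Gamma_aC_a^\top$. At $k=0$ it can be computed from $\mathcal T\rho$, and equals $F_a\Gamma_aF_a^\top+W_a$. This proves (6b).

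Let $y^k$ stack the means $\int x\,\beta_i^k(dx\mid a)$ over all $a\in\mathcal A$, and put $\delta^k=y^k-y^{k-1}$. Then $y^{\bar k}=Cv$, while $y^0$ has the same conditional law as $Fv$ given $\pi$. By (11), $\mathbb E[\delta^k\mid\beta^{k-1}]=0$. Both $y^{k-1}$ and $\pi$ are functions of $\beta^{k-1}$, so the cross terms vanish and

$$CYC^\top-FYF^\top=\sum_{k=1}^{\bar k}\mathbb E\big[\delta^k(\delta^k)^\top\mid\pi\big].$$

By (P2), $\delta^k$ vanishes outside the list of the speaker $i_k$. This proves (6c).

We have obtained an integrable function $\kappa(\pi)\in\mathcal K$. The second-moment matrix of $\nu_\theta(\pi)$ is $\Sigma_\theta(\kappa(\pi))$. Writing $\kappa^\infty=\kappa(\pi^\infty)$, we find from (9) that

$$\mathbb E\big[L_\theta(\pi^\infty)\operatorname{tr}(H\Sigma_\theta(\kappa^\infty))\big]\le J_\theta(H).\tag{12}$$

If $\epsilon=0$, then $L_\theta=1$, and $\kappa=\mathbb E\kappa^\infty$ proves Statement 1.

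For Statement 2, we use the geometry of [19]. Regard randomized response as the matrix $\mathsf P=[p(r\mid\theta)]$ with rows indexed by $\theta$. It is the Kronecker product of the matrices of the individual subsystems. Each nontrivial factor has an inverse that is a positive multiple of

$$\begin{bmatrix}e^\epsilon&-1\\-1&e^\epsilon\end{bmatrix}.$$

The vector $L=(L_\theta(\pi^\infty))_\theta$ is also a Kronecker product, so (8) shows that $\gamma=\mathsf P^{-1}L$ has nonnegative entries. Since $\mathbb EL=\mathbf 1=\mathsf P\mathbf 1$, we have $\mathbb E\gamma_r=1$ for every $r$. Hence $\kappa_r=\mathbb E[\gamma_r\kappa^\infty]$ belongs to $\mathcal K$. With this choice, (10) equals the left side of (12).

For Statement 3, choose increasing finite $\sigma$-fields $\mathcal H_\tau$ that together generate $\sigma(\mathcal O)$, with $\mathcal H_\tau$ determined by the first $\tau$ instants. This is possible because the message spaces are standard Borel.

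In the first stage, the subsystems simulate $\tau$ instants of the given protocol with privately generated disturbances. This exchange is $\epsilon$-DP. Its outcome is the realized atom of $\mathcal H_\tau$, and the second stage uses the value of $\kappa^\tau=\mathbb E[\kappa^\infty\mid\mathcal H_\tau]\in\mathcal K$ on that atom. The cost is the left side of (12) with $\kappa^\tau$ in place of $\kappa^\infty$. Since $\kappa^\tau\to\kappa^\infty$ in $L^1$ and $L_\theta$ is bounded, the statement follows. ∎

In particular, consider minimizing $\sum_\theta J_\theta(H_\theta^0)$ subject to finitely many constraints $J_\theta(H_\theta^l)\le b_\theta^l$, over all admissible perfectly private protocols. Under Assumptions 1 and 2, this problem has the same feasibility and optimal value as

$$\min_{\kappa\in\mathcal K}\ \sum_\theta\operatorname{tr}\big(H_\theta^0\Sigma_\theta(\kappa)\big)\quad\text{s.t.}\quad\operatorname{tr}\big(H_\theta^l\Sigma_\theta(\kappa)\big)\le b_\theta^l.\tag{13}$$

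Algorithm 1 turns any minimizer into an optimal protocol. For lists of size at most two, replacing each trace by (10) with randomized response gives the exact SDP for budget $\epsilon$.

**Remark 2.** The matrix $Y$ has order $\sum_i|\Theta_i|(n_i+m_i)$. A specification imposed separately on every $\theta$ adds one scalar inequality per $\theta$, and the program for $\epsilon>0$ has one copy of $\kappa$ per outcome. The derivation of (12) did not use Assumption 2, so these programs are also lower bounds for non-Gaussian disturbances.

**Remark 3.** Algorithm 1 can protect a continuum of models. Suppose that a controllable Gaussian plant has $(A,B,W^{1/2})$ within distance $h$ of a listed model $a$. The subsystem writes $w_i=W^{1/2}\omega_i$ with $\omega_i$ standard Gaussian, using private noise if $W$ is singular. It feeds $W_a^{1/2}\omega_i$ to Step 4 and tracks $\hat z_i$ with its own deadbeat gain. The message law is unchanged. The tracking error is driven by $([A\ B]-F_a)\hat z_i+(W^{1/2}-W_a^{1/2})\omega_i$. After start-up its root-mean-square size is thus $O(h)$, with a constant depending on the tracking loop and on $\Gamma_a$.

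## IV. Privacy-Preserving Control with Hard Constraints

### A. Implementation with Zero Budget

Second moments do not capture constraints such as (3). To handle them, we implement the whole steady state of Lemma 2. Assumption 2 is not needed in this subsection.

**Lemma 3.** There is a control rule of the form (4), started from a public belief $\beta$, with two properties.

1. For almost every $\beta$ under the law of $\beta^0$, the law of its messages does not depend on $\theta$.
2. If $\beta$ is drawn with density $h(\pi)$ relative to the law of $\beta^0$, then under $\theta$ every $\hat z(t)$ has law $\mathbb E[h(\pi)\nu_\theta(\pi)]$.

*Proof.* Let $\mathcal Q^k$ be the conditional law of $\beta^k$ given $\beta^{k-1}$, and let $\mathcal Q$ be that of $\rho$ given $\beta^{\bar k}$. Applying $\mathcal Q^1,\dots,\mathcal Q^{\bar k},\mathcal Q,\mathcal T$ in turn defines a Markov chain on beliefs. By (P1) and (P3), it conserves $\pi$ and leaves the law of $\beta^0$ invariant. From almost every starting point, it therefore almost surely avoids the null sets on which (P1)–(P3) fail.

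The subsystems will broadcast this chain while maintaining the following invariant. Under each $\theta$, given all messages, the reference states $\hat x_i$ are independent with laws $\beta_i(\cdot\mid\theta_i)$, where $\beta$ is the current belief. Private draws establish the invariant initially.

Consider round $k$, with speaker $i$ and true model $a$. By (11), the measure

$$\mathcal Q^k(\beta,d\beta')\,\beta_i'(dx\mid a)$$

has $x$-marginal $\beta_i(\cdot\mid a)$. The speaker draws $\beta'$ from the conditional law of this measure given $x=\hat x_i$, and broadcasts it. Measurable versions of these conditional laws exist because all spaces are standard Borel. The pair $(\beta',\hat x_i)$ then has the displayed law. Thus $\beta'$ has law $\mathcal Q^k(\beta,\cdot)$ for every $\theta$. Its other components equal those of $\beta$, so the invariant is preserved.

After round $\bar k$, subsystem 1 draws and broadcasts $\rho\sim\mathcal Q(\beta,\cdot)$. Each subsystem draws $\hat u_i$ from $\rho_i(\cdot\mid\theta_i,\hat x_i)$ and uses (4). By (P3), the conditional law of $\hat z$ is $\bigotimes_i\rho_i(\cdot\mid\theta_i)$. The update in (4) then restores the invariant for the belief $\mathcal T\rho$.

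The messages thus follow the same Markov chain for every $\theta$. Since $\pi$ is conserved, an initial density $h(\pi)$ is conserved as well, which gives the second property. ∎

**Theorem 3.** Let Assumption 1 hold, and let $J_\theta$ be the costs of any admissible $\epsilon$-DP protocol. There are admissible $\epsilon$-DP protocols $\mathcal P^0,\mathcal P^1,\dots$ with the following properties.

1. Under each $\mathcal P^\tau$, the law of the later messages given those of instant 0 does not depend on $\theta$. The protocol $\mathcal P^0$ is perfectly private.
2. Under $\mathcal P^\tau$, the law of $z(t)$ is constant for $t\ge n$. For every lsc $c\ge0$, the value $J_\theta^\tau(c)=\mathbb E_\theta c(z(n))$ satisfies
$$\limsup_{\tau\to\infty}J_\theta^\tau(c)\le J_\theta(c),\qquad J_\theta^\tau(c)\le e^{2M\epsilon}J_\theta(c).$$
3. Let $\mathcal Z_\theta$ be closed. If the long-run average probability of $z(t)\notin\mathcal Z_\theta$ is zero under the given protocol, then every $\mathcal P^\tau$ satisfies $z(t)\in\mathcal Z_\theta$ for all $t\ge n$, almost surely.

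In particular, an admissible protocol with some finite budget can maintain hard constraints from some time on if and only if a perfectly private one can maintain them from time $n$ on.

*Proof.* Let $\mathcal G_\tau$ be generated by the messages of the first $\tau$ instants, and put $L_\theta^\tau=\mathbb E[L_\theta(\pi^\infty)\mid\mathcal G_\tau]$.

At instant 0, protocol $\mathcal P^\tau$ simulates those $\tau$ instants with privately generated disturbances. Subsystem 1 draws $\pi$ from $\mathbb P[\pi^\infty\in\cdot\mid\mathcal G_\tau]$, evaluated at the simulated messages. It then draws $\beta$ from the conditional law of $\beta^0$ given $\pi$ and broadcasts it. The rule of Lemma 3 is started from $\beta$.

Under $\theta$, this belief has density $h(\pi)=\mathbb E[L_\theta^\tau\mid\pi^\infty=\pi]$ relative to the law of $\beta^0$, so Lemma 3 applies. The simulation is $\epsilon$-DP and is empty when $\tau=0$. All subsequent messages have a conditional law that is free of $\theta$. This proves Statement 1.

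Lemma 3 and (4) show that the law of $z(t)$ is constant for $t\ge n$, with

$$J_\theta^\tau(c)=\mathbb E\Big[L_\theta^\tau\int c\,d\nu_\theta(\pi^\infty)\Big].$$

By (8), $L_\theta^\tau\le e^{2M\epsilon}L_\theta(\pi^\infty)$, and $L_\theta^\tau\to L_\theta(\pi^\infty)$ almost surely. If $J_\theta(c)<\infty$, Statement 2 follows from (9) and dominated convergence. Otherwise its inequalities are trivial. Taking $c(z)=\|z\|^2$ gives admissibility. Taking the indicator of the open complement of $\mathcal Z_\theta$, which is lsc, gives Statement 3. ∎

**Remark 4.** Theorem 3 does not enforce constraints during start-up, and its messages are probability measures. A finite-dimensional but possibly conservative alternative is as follows. Fix a joint law of $(w_a)_{a\in\Theta_i}$ with marginals $\mu_a$. Each subsystem broadcasts a sample of this vector conditioned on its true disturbance. Every candidate plant can then be propagated publicly, and each subsystem applies the input of its own copy. Any robust MPC law for the stacked copies that enforces (3) for all $\theta$ thereby becomes perfectly private.

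### B. Feasibility and Stability under Exact Balance

We finally consider single-input subsystems subject to $\sum_iu_i(t)=0$. Let $q$ denote both the forward shift and a complex variable. For a real rational matrix $V$, write $V^*(q)=V(1/q)^\top$.

Let $\chi_a(q)=\det(qI-A_a)$, and let $\ell_a(\lambda)\ge0$ be the multiplicity of $\lambda$ as a root of $\chi_a$. By controllability, there is a unique row $N_a$ with $N_a\operatorname{adj}(qI-A_a)B_a=1$. The scalar $N_ax_i$ is the first coordinate in controller canonical form. Define

$$D_a(q)=N_a\operatorname{adj}(qI-A_a)W_a^{1/2},\qquad d_a=D_aD_a^*.$$

With $w_i=W_a^{1/2}\omega_i$, equation (1) gives

$$\chi_a(q)\,N_ax_i=u_i+D_a(q)\,\omega_i.\tag{14}$$

Thus $d_a$ is the disturbance spectrum referred to the input. If $W_a>0$, then $D_a(\lambda)\ne0$ for every $\lambda$, so $d_a>0$ on the unit circle. Let $\Lambda_i$ be the set of eigenvalues with $|\lambda|\ge1$ of all models in $\Theta_i$.

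**Theorem 4.** Let Assumptions 1 and 2 hold, with $m_i=1$ for all $i$ and $W_a>0$ for all $a$. The following statements are equivalent.

1. For some finite $\epsilon$, an admissible $\epsilon$-DP protocol has $J_\theta((\sum_iu_i)^2)=0$ for all $\theta$.
2. An admissible perfectly private protocol has $\sum_iu_i(t)=0$ almost surely for all $t\ge n$ and all $\theta$.
3. Both of the following conditions hold.
   - **(B1)** $\bigcap_i\Lambda_i=\emptyset$.
   - **(B2)** For any $a,b$ in the same list and any $|\lambda|=1$, the function $d_a-d_b$ vanishes at $\lambda$ to order at least $\min\{\ell_a(\lambda),\ell_b(\lambda)\}$.

Without a privacy requirement, (B1) alone is necessary and sufficient.

*Proof.* Statement 2 clearly implies Statement 1.

**Statement 1 implies Statement 3.** By (8) and (12), the point $\kappa=\mathbb E\kappa^\infty$ has zero imbalance for every $\theta$. Run Algorithm 1 with this point. Its references are stationary and satisfy $\sum_i\hat u_i=0$.

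Suppose that $\lambda\in\bigcap_i\Lambda_i$, and choose $\theta$ such that $\lambda$ is an eigenvalue of every $A_{\theta_i}$. By controllability, there are left eigenvectors $\eta_i$ with $\eta_iB_{\theta_i}=1$. The signal $\sigma=\sum_i\eta_i\hat x_i$ obeys

$$\sigma(t+1)=\lambda\sigma(t)+\sum_i\eta_iw_i(t).$$

Its variance strictly increases, which contradicts stationarity. Hence (B1) holds.

Now fix the models of all subsystems except $i$. Steps 1 and 4 of the algorithm use no received messages, so the local recursions are mutually independent. The references of the other subsystems depend on the local recursion of subsystem $i$ only through $s_i$, whose law is free of $\theta_i$. Therefore $\hat u_i=-\sum_{j\ne i}\hat u_j$ has the same law for every $\theta_i$.

Let $f$ be the density of the absolutely continuous part of its spectral measure, normalized so that unit white noise has density one. Let $f_a$ be the corresponding density of $N_a\hat x_i$ when $\theta_i=a$. Apply the Cauchy–Schwarz inequality to the joint spectral density of the terms in (14). This gives

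$$\big|\sqrt f-\sqrt{d_a}\big|\le|\chi_a|\sqrt{f_a}$$

almost everywhere on the circle. The same holds for $b$, and $f_a,f_b$ are integrable. Since $d_a$ and $d_b$ are bounded, $(d_a-d_b)/(|\chi_a|+|\chi_b|)$ is square integrable. If (B2) failed at $\lambda$, the modulus of this ratio would be at least a positive constant times $|q-\lambda|^{-1}$ near $\lambda$. This is a contradiction.

**Statement 3 implies Statement 2.** We say that $f\equiv g$ *to order $\ell$ at $\lambda$* if $f-g=O((q-\lambda)^\ell)$. By Hermite interpolation, conjugate-symmetric Taylor data at finitely many nonzero points can be matched by a real polynomial in $q^{-1}$. All choices below are made symmetrically under conjugation.

*Step 1: a common gain for each list.* Choose such a polynomial $\phi_i$ with the following data.

- At $\lambda\in\Lambda_i$ with $|\lambda|>1$, require $\phi_i(\lambda)=1$.
- At $\lambda\in\Lambda_i$ with $|\lambda|=1$, require $\phi_i\equiv\sqrt{d_b}$ to order $n$. Here $b\in\Theta_i$ maximizes $\ell_b(\lambda)$, and the root is positive at $\lambda$.

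On the circle $1/\lambda=\bar\lambda$, and $d_b(1/q)=d_b(q)$. Hence, by (B2), $\phi_i\phi_i^*\equiv d_a$ to order $\ell_a(\lambda)$ at these points, for every $a\in\Theta_i$. Also, $\phi_i$ has no zero in $\Lambda_i$.

*Step 2: a filter with unit spectrum for each model.* For $a\in\Theta_i$, choose a row $V_a$ of real polynomials in $q^{-1}$ with $V_a\equiv-D_a/\phi_i$ to order $n$ at every $\lambda\in\Lambda_i$. Put $g_a=V_aV_a^*$.

If $|\lambda|=1$, Step 1 gives $g_a\equiv1$ to order $\ell_a(\lambda)$. If $|\lambda|>1$, the Taylor data of $V_a$ at $1/\lambda$ are still free. Pick a component $V_{a,k}$ that is nonzero at $\lambda$. Prescribe the free data so that, to order $n$ at $\lambda$, the column $V_a^*$ has entry $1/V_{a,k}$ in position $k$ and zeros elsewhere. Then $g_a\equiv1$ to order $n$ there. Define

$$U_a=\frac{\big[\,2V_a\quad 1-g_a\,\big]}{1+g_a}.$$

Since $4g_a+(1-g_a)^2=(1+g_a)^2$, we have $U_aU_a^*=1$. The row $U_a$ has no pole on the circle, where $g_a\ge0$, and none in $\Lambda_i$. Moreover,

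$$\phi_iU_a\equiv[\,-D_a\quad0\,]\quad\text{to order }\ell_a(\lambda)\text{ at each }\lambda\in\Lambda_i.\tag{15}$$

*Step 3: causal white messages.* Let $\psi_i=q^{-k}\prod_p(q-p)/(1-\bar pq)$. The product runs, with multiplicity, over the finite poles with $|p|>1$ of all $U_a$ with $a\in\Theta_i$. For large $k$, every $\psi_iU_a$ is stable and strictly proper. The real all-pass function $\psi_i$ is finite and nonzero on $\Lambda_i$.

Subsystem $i$ appends a private standard white Gaussian scalar to $\omega_i$, and extends the result to negative times by private simulation. Call this process $\bar\omega_i$. The subsystem broadcasts

$$s_i=\psi_i(q)U_{\theta_i}(q)\,\bar\omega_i,$$

sending the values for negative times at instant 0. Strict properness makes $s_i(t)$ available at time $t$. The processes $s_i$ are independent and Gaussian, with spectrum one for every $\theta$. Privacy is therefore perfect.

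*Step 4: balanced inputs.* For each $i$, choose real polynomials $G_{1i},\dots,G_{Mi}$ in $q^{-1}$ such that

$$\sum_jG_{ji}=0,\qquad G_{ii}\equiv\phi_i/\psi_i\ \text{ on }\Lambda_i,\qquad G_{ji}\equiv0\ \text{ on }\Lambda_j\quad(j\ne i),\tag{16}$$

where the congruences hold to order $n$. To see that this is possible, note that by (B1) each point of $\bigcup_j\Lambda_j$ leaves at least one index $j$ unconstrained. The Taylor data there can thus be completed to sum to zero. Interpolate them for $j<M$, and put $G_{Mi}=-\sum_{j<M}G_{ji}$.

Set $\hat u_j=\sum_iG_{ji}(q)s_i$. These inputs sum to zero. If $\theta_j=a$, the right side of (14) becomes

$$\big(G_{jj}\psi_jU_a+[\,D_a\quad0\,]\big)\bar\omega_j+\sum_{i\ne j}G_{ji}s_i.$$

By (15) and (16), all these filters vanish to order $\ell_a(\lambda)$ at each root of $\chi_a$ with $|\lambda|\ge1$. Hence the transfer function from $(\bar\omega_j,\{s_i\}_{i\ne j})$ to the first canonical coordinate has no finite pole in $|q|\ge1$. The same is true of the other coordinates, since each is the shift of the preceding one minus a disturbance component.

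It follows that $\hat x_j=(qI-A_a)^{-1}(B_a\hat u_j+W_a^{1/2}\omega_j)$ is, after cancellation, a stable strictly proper filter of signals known to subsystem $j$. It defines a stationary reference satisfying (4), which proves Statement 2.

For the last assertion, apply the equivalence to singleton lists. There, every protocol is private and (B2) is automatic. Without privacy the subsystems may announce $\theta$, and (B1) holds for the lists exactly when it holds for each single $\theta$. ∎

**Remark 5.** At an eigenvalue $\lambda$ on the unit circle with left eigenvector $\eta$, we have $d_a(\lambda)=\eta W_a\bar\eta^\top/|\eta B_a|^2$. Candidates that share such a mode must therefore agree on its disturbance-to-gain ratio. Strictly unstable modes impose no such restriction.

## V. Analytical Examples

**Example 1 (hidden time constants).** Subsystems $1,\dots,M-1$ are scalar loads. Each has two candidates, with $A_a=\alpha_a\in(-1,1)$, $B_a=1$ and Gaussian disturbance variance $\sigma_a^2$, for $a=1,2$. Their inputs must have zero average power. Subsystem $M$ is a known generator with $A=0$, $B=1$ and $W=0$. We minimize the worst case over $\theta$ of the mean-square imbalance $J_\theta((u_M+\sum_{i<M}x_i)^2)$. The optimum over all admissible $\epsilon$-DP protocols is

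$$\frac{(M-1)\Delta^2}{4\cosh^2(\epsilon/2)},\qquad \Delta^2=\frac{\sigma_1^2}{1-\alpha_1^2}+\frac{\sigma_2^2}{1-\alpha_2^2}-\frac{2\sigma_1\sigma_2}{1-\alpha_1\alpha_2}.\tag{17}$$

Here $\Delta$ is the $\ell_2$ distance between the two impulse responses $(\sigma_a\alpha_a^k)_{k\ge0}$.

For the lower bound, use Theorem 2 and average over uniform $\theta$. Given the reports, the load models are independent. Each has a posterior $(p_1,p_2)$ with $p_1p_2=1/(4\cosh^2(\epsilon/2))$. For the state entries of one load, (6) gives

$$\Gamma_a^{xx}=\frac{\sigma_a^2}{1-\alpha_a^2},\qquad Y_{ab}^{xx}=\frac{S_{ab}}{1-\alpha_a\alpha_b},\qquad S_{ab}\le\sqrt{S_{aa}S_{bb}}\le\sigma_a\sigma_b.$$

The conditional mean-square imbalance is a sum of nonnegative terms, coming from $Y\ge0$ and the generator's $Z_a\ge0$, and one term for each load:

$$\sum_ap_a\Gamma_a^{xx}-\sum_{a,b}p_ap_bY_{ab}^{xx}\ge p_1p_2\Delta^2.$$

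To attain the bound, each load uses randomized response once and then broadcasts $w_i(t-1)/\sigma_{\theta_i}$. The generator filters each stream with the posterior mean of the two impulse responses and applies the negative sum. For either true model, the residual variance per load is $p_1p_2\Delta^2$.

For $\alpha_1=0.8$, $\alpha_2=0.9$ and $\sigma_1=\sigma_2=1$, formula (17) gives $0.225$ per load at $\epsilon=0$. Without communication the optimum is $5.263$ per load. Messages that reveal nothing about the models thus remove more than 95% of the mean-square imbalance.

**Example 2 (hidden disturbance intensity).** Let $M=2$, with Gaussian disturbances. Subsystem 1 is scalar, with $A=\alpha$, $B=1$ and two different positive candidate variances. Subsystem 2 is scalar, known and stable, with positive disturbance variance. By Theorem 4, private exact balance is possible if and only if $|\alpha|\ne1$.

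The SDP shows why. Exact balance forces the private part of the input to vanish, and it gives both public copies of subsystem 1 the same input. For $|\alpha|\ge1$, the copies then stay bounded only if they receive the same noise, so $S_{aa}$ must be common to both candidates. Equation (7) reads

$$(\alpha^2-1)Z_a^{xx}=S_{aa}-W_a.$$

An unstable plant can raise its apparent disturbance to a common level by withholding part of its state and letting the dynamics amplify it. An integrator cannot do so. In particular, the withheld component $\tilde z_i$ cannot be removed from Algorithm 1.

## VI. Conclusion

We characterized distributed control of linear subsystems whose models, drawn from finite lists, must remain private over an infinite closed loop. With Gaussian disturbances and quadratic specifications, the perfectly private optimum is an SDP attained by a linear protocol. Randomized response extends this solution to every budget for lists of size at most two. After a finite start-up, a positive budget does not enlarge the set of maintainable hard constraints. For exact balance of scalar inputs under nondegenerate Gaussian disturbances, only unit-circle modes create an additional obstruction. Open problems include the best initial disclosure for longer lists, constraint satisfaction during start-up, and finite-dimensional optimal designs for non-Gaussian disturbances.
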